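\documentclass{elsarticle}

\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\bb{\mathbf{b}}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\MSE}{\overline{E^2}}

\begin{document}
\begin{frontmatter}

\title{On the local robustness of maximum entropy bivariate spline approximation: optimal breakdown and a sharp sampling threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider maximum entropy weighted least-squares approximation by tensor-product splines with equispaced knots, and ask which outliers can spoil a given control point. For gridded data with sufficiently many sites per knot cell, we prove that the global maximizers of the entropy Lagrangian are protected by the data in a window of bounded size, whatever happens elsewhere. If $m_j$ sites lie in the support of the $j$-th B-spline, the $j$-th control point withstands $(1-\varepsilon)m_j/2$ arbitrary outliers in its window. If each datum is corrupted independently with probability $p<1/2$, with values chosen by an adversary, it fails with probability at most $(4p(1-p))^{(1-\varepsilon)m_j/2}$. Both statements hold at all but a bounded number of dyadic scales above the noise level, and a selection rule then yields an error proportional to that level. No estimator can improve the leading constant in either statement. As a consequence, we obtain the sharp asymptotic number of sites per cell needed for uniform recovery.

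The same guarantees hold for an approximate maximizer that can be computed in time linear in the number of cells, although with very large constants. Continuation from ordinary least squares need not be local: for a design with repeated sites, its solution branch spreads forty outliers over an arbitrarily long domain. We prove that a simple safeguard restores locality wherever the fraction of outliers is small.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec_intro}
In images and scanned surfaces, anomalous data are seldom spread evenly. A stain, an occlusion or a lesion may corrupt every sample in some region, and a fitted spline cannot be expected to be correct there. What matters is whether it remains correct elsewhere. For Ordinary Least Squares (OLS), the influence of a datum decays exponentially with distance \cite{DeMoSm84}, but it is proportional to the size of the error. There is thus no safe distance from an arbitrary outlier.

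The Maximum Entropy Weighted Least Squares (MEWLS) method chooses the weights of largest entropy that are compatible with a prescribed mean squared error. It was introduced for polynomials and spline curves in \cite{GiIa21,BrGiIaRu24}, and extended to surfaces by Amodio, Brugnano and Iavernaro \cite{AmBrIa26}. These authors proved solvability and local convergence for values of the error close to that of OLS. Their evidence for robustness is numerical, and includes a sphere with almost half of its points displaced and a mammogram containing a dense mass. They also raised the problems of selecting the prescribed error and of treating large datasets.

The classical measure of robustness is the breakdown point. For fixed designs, Mizera and M\"uller \cite{MiMu99} showed that M-estimators with a slowly varying loss attain its largest possible value. This notion is global, however. A spline already counts as broken when half of the data under one B-spline are corrupted, and nothing is then asserted about the rest of the surface. Breakdown of individual linear functionals goes back to \cite{Mu95}, and breakdown at a point was studied in \cite{GiSi05} for local polynomial estimators, which are local by construction.

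A related line of work concerns outliers with random positions and adversarial values. Kane, Karmalkar and Price \cite{KaKaPr17} and, in several variables, Arora et al.\ \cite{Ar24} recover a single polynomial in the uniform norm for any corruption probability $p<1/2$, from random samples whose number has the optimal order. Their analyses require a minority of outliers in every cell of a partition. For a spline with a fixed number of data per cell, this requirement fails somewhere as soon as the grid is large. The guarantees of \cite{MuDeKa23} for annealed Gaussian weights concern random dense designs and bound the fraction of outliers globally.

In this work, we determine the local robustness of MEWLS to leading order. We use equispaced knots and gridded data with $K$ sites per cell, where $K$ is large but need not grow with the grid. The fit is a global maximizer of the entropy Lagrangian, or an approximate maximizer in a sense specified below. We prove the following.
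\begin{itemize}
\item[-] Each control point is protected by the data in a bounded window. It attains the optimal number of tolerated outliers and the optimal exponent of the failure probability, at all but boundedly many dyadic scales above the noise level (Theorems \ref{maintheo} and \ref{theo_lower}). To leading order, knowing all the other control points would be of no help.
\item[-] A selection rule among the scales gives an error proportional to the unknown local noise level (Theorem \ref{theo_select}).
\item[-] On an $N\times N$ grid of cells, uniform recovery has a sharp threshold in $K$. For degree $d$ and $I_p=-\frac12\log(4p(1-p))$, it is $2\log N/((d+1)^2I_p)$ for doubly periodic splines and $\log N/((d+1)I_p)$ on a square (Corollary \ref{cor_threshold}).
\end{itemize}
To our knowledge, neither this exponent nor this threshold was known for any spline estimator. Our constants in front of the noise level are far larger than those in \cite{KaKaPr17,Ar24}.

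The main step is a discrete inequality of Caccioppoli type, obtained by comparison on nested boxes as in the regularity theory of variational minima \cite{GiGi82}. Thresholds governed by the test of one unknown given all the others are familiar from community detection; see, for example, \cite{ChKaSuTs16}.

Section \ref{sec_entropy} sets up the problem, and Section \ref{sec_results} contains the results just described. Section \ref{sec_impl} gives a linear-time algorithm attaining them, together with a much cheaper safeguarded continuation that tolerates a small local fraction of outliers. Section \ref{sec_example} presents two examples, one of which shows that plain continuation can fail to be local. Section \ref{sec_conclusions} lists some open questions.

\section{The principle of maximum entropy at a prescribed scale}
\label{sec_entropy}
We scale the parameters so that the knots are integers. The domain $\Omega=[0,N_1]\times[0,N_2]$ is then a union of unit \emph{cells}, each labelled by its lower left corner. We consider splines
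$$
S(x)=\sum_j P_jB_j(x),\qquad B_j(u,v)=b(u-j_1)\,b(v-j_2),\qquad P_j\in\RR^s,
$$
where $b$ is the cardinal B-spline of degree $d\ge1$, supported in $[0,d+1]$, and $j\in\mathbb Z^2$ runs over the B-splines that do not vanish identically on $\Omega$. This is the space used in \cite{AmBrIa26}. Periodic splines, with $N_1,N_2>d$, are also allowed. The distance $\dist$ between labels is that of the maximum norm, taken modulo the period where appropriate, and $|\cdot|$ is the Euclidean norm.

We write $j\sim T$ if the cell $T$ lies in the support of $B_j$. The $(d+1)^2$ functions $B_j$ with $j\sim T$ are nonnegative, sum to one on $T$, and form a basis of the polynomials of degree at most $d$ in each variable. In particular, $|S|\le\max_{j\sim T}|P_j|$ on $T$.

The data are $(x_i,Q_i)\in\Omega\times\RR^s$, $i=1,\dots,m$. Each site is assigned to one cell $T$ containing it, and we write $i\in T$. Let $\bb_i$ be the vector $(B_j(x_i))_{j\sim T}$, so that $|\bb_i|\le1$. Throughout, we assume that, for some $\gamma\in(0,1]$ and every cell $T$,
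\begin{equation}
\label{design}
\#\{i\in T\}\le K,\qquad \frac1K\sum_{i\in T}\bb_i\bb_i^\top\succeq\gamma\,\Id.
\end{equation}
The data are \emph{gridded} if each cell has the $K=k^2$ sites with local coordinates $(a/k,a'/k)$, $a,a'=0,\dots,k-1$, where $k\ge d+1$. Then \eqref{design} holds with $\gamma$ depending only on $d$, since the matrix is positive definite for each $k$ and tends to a Gram matrix as $k\to\infty$. For gridded data we set
$$
m_j=K\cdot\#\{T: j\sim T\},
$$
which equals $(d+1)^2K$ away from the boundary.

With $r_i=S(x_i)-Q_i$, the MEWLS problem reads
\begin{equation}
\label{constr}
\mbox{maximize } -\sum_i w_i\log w_i\qquad\mbox{subject to}\qquad\sum_i w_i=1,\quad\sum_i w_i|r_i|^2=\MSE .
\end{equation}
We take as parameter the multiplier $\mu>0$ of the last constraint, or equivalently the \emph{scale} $\sigma=(2\mu)^{-1/2}$. For fixed control points, the Lagrangian $-\sum w_i\log w_i-\mu\sum w_i|r_i|^2$ is maximized over probability vectors by $w_i\propto e^{-\mu|r_i|^2}$. Its maximum is $\log(m-\Phi_\sigma(P))$, where
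\begin{equation}
\label{Phi}
\Phi_\sigma(P)=\sum_{i=1}^m\rho(r_i/\sigma),\qquad\rho(y)=1-e^{-|y|^2/2}.
\end{equation}
This is the Welsch loss \cite{HoWe77}. It takes values in $[0,1)$, is $1$-Lipschitz, and is an increasing concave function of $|y|^2$. The normal equations with the above weights become
\begin{equation}
\label{stat}
\sum_i\psi(r_i/\sigma)B_j(x_i)=0\quad\mbox{for all }j,\qquad\psi(y)=y\,e^{-|y|^2/2}.
\end{equation}

We call a global minimizer of $\Phi_\sigma$ a \emph{MEWLS spline at scale $\sigma$}. It solves \eqref{constr} globally for its own value of $\MSE$, although not every value of $\MSE$ need arise in this way. Such a minimizer exists. Indeed, a weighted least-squares step with $w_i\propto e^{-\mu|r_i|^2}$ does not increase $\Phi_\sigma$. By the Cauchy--Binet formula, its result lies in the convex hull of the finitely many splines determined by interpolating subsets of the data, which is compact.

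Our results need less than global optimality. The \emph{box} of radius $L$ about $j$ is the set of labels $l$ with $\dist(l,j)\le L$. We say that $P$ is \emph{$(L,\delta)$-optimal at scale $\sigma$} if no change of the control points in a single box of radius $L$ decreases $\Phi_\sigma$ by more than $\delta K$. A MEWLS spline has this property for all $L$ and $\delta$.

\section{Theoretical results}
\label{sec_results}
Fix a label $j$ and put $a_T=\min\{\dist(l,j):l\sim T\}$. The \emph{window} $W$ of $j$ consists of the cells with $a_T\le L$, together with their sites. It has at most
$$
n_W=(2L+d+1)^2
$$
cells. Let $S^*$ be a spline with control points $P^*_l$, let $\eta\ge0$, and let $O$ be a set of sites, the outliers. Our only assumption on the values is
\begin{equation}
\label{model}
|Q_i-S^*(x_i)|\le\eta\qquad\mbox{for } i\in W\setminus O.
\end{equation}
The values on $O$ and all the values outside $W$ are arbitrary. If the clean data come from a smooth function, $S^*$ may be any spline approximation of it, and $\eta$ is the noise level plus the approximation error on $W$.

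\subsection{Preliminary estimates}
An error much smaller or much larger than $\sigma$ is easy to classify. To measure the intermediate ones, put $\beta(y)=\min\{|y|,e^{-|y|^2/8}\}$. Given $\delta\in(0,1)$, we call the scale $\sigma$ \emph{ambiguous} if
$$
\sum_{i\in W}\beta\big((Q_i-S^*(x_i))/\sigma\big)>\delta K .
$$

\begin{lemma}
\label{lem_amb}
Let $\nu=\lceil4n_W/\delta\rceil$. For any data and any $\sigma_0>0$, at most $\nu$ of the scales $2^{-t}\sigma_0$, $t\in\mathbb Z$, are ambiguous. Moreover, $\sigma$ is not ambiguous if no error $|Q_i-S^*(x_i)|$, $i\in W$, lies between $\sigma/\nu$ and $\nu\sigma$.
\end{lemma}
\begin{proof}
Separating the terms with $2^t|y|\le1$ from the others gives
$$
\sum_{t\in\mathbb Z}\beta(2^ty)\le2+\sum_{t\ge0}e^{-4^t/8}<4 .
$$
The first claim follows by summing over the at most $n_WK$ sites of $W$. For the second, each term in the definition is at most $1/\nu$, because $\nu\ge4$.
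\end{proof}

The next lemma is the source of locality. Put $\xi_i=-1$ for $i\in O$ and $\xi_i=1$ otherwise.

\begin{lemma}
\label{lem_cacc}
For $\delta\in(0,1)$, define $\theta\in(0,1)$ by $1-\theta^d=\gamma\delta$, and choose $L\ge d$ with $n_W\theta^{L-d}\le\delta$. Assume \eqref{design} and \eqref{model}. Let $P$ be $(L,\delta)$-optimal at a scale $\sigma\ge2\eta$ that is not ambiguous, and put $g_i=(S(x_i)-S^*(x_i))/\sigma$. Then
\begin{equation}
\label{cacc}
\sum_{T\in W}\theta^{a_T}\sum_{i\in T}(\xi_i-\delta)\rho(g_i)\le4\delta K .
\end{equation}
\end{lemma}
\begin{proof}
Put $o_i=(Q_i-S^*(x_i))/\sigma$ and $\beta_i=\beta(o_i)$. We first show that, for $i\in W$ and all $y,z\in\RR^s$,
\begin{equation}
\label{point}
\rho(y-o_i)-\rho(z-o_i)\ge\xi_i\rho(y)-\rho(z)-2\beta_i .
\end{equation}
If $\beta_i=|o_i|$, this follows from the Lipschitz property. Otherwise $|o_i|>1/2$, so that $i\in O$. One of $|y|$ and $|y-o_i|$ is at least $|o_i|/2$, whence
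$$
e^{-|y|^2/2}+e^{-|y-o_i|^2/2}\le1+\beta_i .
$$
Thus $\rho(y-o_i)\ge1-\rho(y)-\beta_i$, and \eqref{point} follows from $\rho(z-o_i)\le1$.

Next, let $\alpha_T=\max_{l\sim T}|P_l-P_l^*|/\sigma$. For $i\in T$ we have $|g_i|\le\alpha_T$, so concavity gives $\alpha_T^2\rho(g_i)\ge|g_i|^2\rho(\alpha_T)$. By \eqref{design}, $\sum_{i\in T}|g_i|^2\ge\gamma K\alpha_T^2$. Therefore
\begin{equation}
\label{coerc}
\gamma K\rho(\alpha_T)\le\sum_{i\in T}\rho(g_i).
\end{equation}

For $h=0,\dots,L$, compare $P$ with the spline obtained by replacing $P_l$ with $P_l^*$ whenever $\dist(l,j)\le h$. The two splines agree on the cells with $a_T>h$. The new one equals $S^*$ on the cells with $a_T\le h-d$, and is within $\sigma\alpha_T$ of $S^*$ on the remaining cells. By $(L,\delta)$-optimality, \eqref{point} and the bound $\sum_{i\in W}\beta_i\le\delta K$,
\begin{equation}
\label{box}
\sum_{a_T\le h}\ \sum_{i\in T}\xi_i\rho(g_i)\le K\sum_{h-d<a_T\le h}\rho(\alpha_T)+3\delta K .
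\end{equation}
We average these inequalities with the weights $\theta^h-\theta^{h+1}$ for $h<L$ and $\theta^L$ for $h=L$, which sum to one. On the left, a cell receives the total weight $\theta^{a_T}$. On the right, a cell with $a_T\le L-d$ receives $(1-\theta^d)\theta^{a_T}=\gamma\delta\,\theta^{a_T}$. By \eqref{coerc}, it contributes at most $\delta\,\theta^{a_T}\sum_{i\in T}\rho(g_i)$. The other cells contribute at most $n_W\theta^{L-d}K\le\delta K$ in total. This proves \eqref{cacc}.
\end{proof}

We also need a discrete inequality of Remez type.

\begin{lemma}
\label{lem_remez}
For $\delta\in(0,1)$ there is $\Lambda=\Lambda(d,\delta)$ with the following property. For gridded data with $k\ge4(d+1)/\delta$, every spline satisfies $|S(x_i)|\ge\Lambda^{-1}\max_{l\sim T}|P_l|$ at all but at most $\delta K$ sites of each cell $T$.
\end{lemma}
\begin{proof}
Suppose that $|S|<\tau$ at more than $\delta k^2$ sites of $T$. Then at least $\delta k/2$ rows contain at least $\delta k/2$ such sites each. Among $\delta k/2$ points of the mesh of width $1/k$, one can choose $d+1$ at mutual distance at least $\delta/(4(d+1))$. Lagrange interpolation, first along these rows and then across them, bounds $|S|$ on $T$ by $\tau$ times a constant depending on $d$ and $\delta$. Since the B-splines form a basis on $T$, we get $\max_{l\sim T}|P_l|<\Lambda\tau$ for a suitable $\Lambda$. This is impossible for $\tau=\Lambda^{-1}\max_{l\sim T}|P_l|$.
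\end{proof}

\subsection{Local recovery}
Recall that $I_p=-\frac12\log(4p(1-p))$, which is positive for $0<p<1/2$.

\begin{theorem}
\label{maintheo}
Let $\varepsilon\in(0,1)$ and $p\in(0,1/2)$. There are $\delta$, $L$, $C$ and $k_0$, depending only on $d$, $\varepsilon$ and $p$, such that the following holds for gridded data with $k\ge k_0$, on a domain of any size. For each label $j$ there is a property of the set $O\cap W$, called being \emph{safe for $j$}, such that:
\begin{itemize}
\item[(a)] if $O$ is safe for $j$, then for all $S^*$, $\eta$ and data satisfying \eqref{model}, every $P$ that is $(L,\delta)$-optimal at a non-ambiguous scale $\sigma\ge2\eta$ satisfies
$$
|P_j-P_j^*|\le C\sigma ;
$$
\item[(b)] $O$ is safe for $j$ if $\#(O\cap W)\le(1-\varepsilon)m_j/2$;
\item[(c)] if the sites of $W$ belong to $O$ independently, each with probability at most $p$, then $O$ is safe for $j$ with probability at least $1-e^{-(1-\varepsilon)I_pm_j}$.
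\end{itemize}
\end{theorem}
\begin{proof}
Put $\lambda=\frac12\log((1-p)/p)$ and choose $\delta>0$ so small that
\begin{equation}
\label{delta}
9\delta<\varepsilon,\qquad(I_p-\lambda\delta)(1-\delta)-7\lambda\delta\ge(1-\varepsilon/2)I_p .
\end{equation}
In particular, $\lambda\delta<I_p$. Take $\theta$ and $L$ from Lemma \ref{lem_cacc} and $\Lambda$ from Lemma \ref{lem_remez}. Require $k_0\ge4(d+1)/\delta$, and choose $C$ with $\rho(C/\Lambda)\ge1-\delta$.

For a cell $T$, consider the sets $\{i\in T:f(x_i)>0\}$, where $f$ is a real polynomial of degree at most $2d$ in each variable. These polynomials form a space of dimension $D=(2d+1)^2$. Their positivity sets therefore have Vapnik--Chervonenkis dimension at most $D$ \cite{Du78}, and by Sauer's lemma \cite{Sa72} they cut out at most $(K+1)^D$ sets of sites. If $a_T>0$, let $\mathcal F_T$ be this family of sets. If $a_T=0$, that is, if $j\sim T$, let $\mathcal F_T$ consist of those with at least $(1-\delta)K$ elements. Both families contain the set of all sites of $T$. Define
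$$
Y_T=\max_{U\in\mathcal F_T}\sum_{i\in U}(\delta-\xi_i),
$$
and call $O$ safe for $j$ if
\begin{equation}
\label{safe}
\sum_{T\in W}\theta^{a_T}Y_T<-7\delta m_j .
\end{equation}

We begin with (a). In the notation of Lemma \ref{lem_cacc}, put $U_T(\tau)=\{i\in T:\rho(g_i)>\tau\}$ for $0<\tau<1$. This is a positivity set of the above kind, because it is a superlevel set of $|S-S^*|^2$. Moreover,
$$
X_T:=\sum_{i\in T}(\delta-\xi_i)\rho(g_i)=\int_0^1\sum_{i\in U_T(\tau)}(\delta-\xi_i)\,d\tau .
$$
Hence $X_T\le Y_T$ when $a_T>0$. Suppose now that $|P_j-P_j^*|>C\sigma$, and let $j\sim T$. Lemma \ref{lem_remez}, applied to $S-S^*$, shows that $U_T(\tau)\in\mathcal F_T$ for $\tau\le1-\delta$. Since $Y_T\ge-K$,
$$
X_T\le(1-\delta)Y_T+2\delta K\le Y_T+3\delta K .
$$
Combining these bounds with \eqref{cacc}, we obtain
$$
-4\delta K\le\sum_{T\in W}\theta^{a_T}X_T\le\sum_{T\in W}\theta^{a_T}Y_T+3\delta m_j .
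$$
As $K\le m_j$, this contradicts \eqref{safe}.

For (b), observe that $\sum_{i\in U}(\delta-\xi_i)=2\#(U\cap O)-(1-\delta)\#U$. The left side of \eqref{safe} is therefore at most
$$
2\#(O\cap W)-(1-\delta)^2m_j\le(2\delta-\varepsilon)m_j<-7\delta m_j .
$$

Now we prove (c). The choice of $\lambda$ gives $\EE e^{-\lambda\xi_i}\le(1-p)e^{-\lambda}+pe^{\lambda}=e^{-I_p}$. Bounding a maximum by a sum, we find
$$
\EE e^{\lambda Y_T}\le\sum_{U\in\mathcal F_T}e^{-(I_p-\lambda\delta)\#U}\le
\begin{cases}
(K+1)^D,& a_T>0,\\
(K+1)^De^{-(I_p-\lambda\delta)(1-\delta)K},& a_T=0.
\end{cases}
$$
The variables $Y_T$ are independent, and Jensen's inequality gives $\EE e^{\lambda\chi Y_T}\le(\EE e^{\lambda Y_T})^\chi$ for $\chi=\theta^{a_T}\le1$. By Markov's inequality and \eqref{delta}, the probability that \eqref{safe} fails is at most
$$
(K+1)^{Dn_W}e^{-(1-\varepsilon/2)I_pm_j}.
$$
It remains to increase $k_0$ so that $(K+1)^{Dn_W}\le e^{\varepsilon I_pK/2}$ for all $k\ge k_0$.
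\end{proof}

Safety does not depend on the values of the data. An adversary may thus choose them after seeing $O$, and may corrupt everything outside $W$. If all outliers in $W$ have errors of at least $\nu^2\eta>0$, Lemma \ref{lem_amb} allows the single scale $\sigma=\nu\eta$, and the error is at most $C\nu\eta$.

In general there is no such gap, and $\eta$ is unknown. Both difficulties are removed by a version of Lepski's rule \cite{Le90} that allows exceptions. Let $\sigma_t=2^{-t}\sigma_0$, $t=0,\dots,\bar t$, and let $P^{(t)}$ be $(L,\delta)$-optimal at scale $\sigma_t$. For each $j$, let $t_j$ be the largest $t\le\bar t$ such that
\begin{equation}
\label{test}
|P_j^{(t)}-P_j^{(t')}|\le2C\sigma_{t'}\qquad\mbox{for all but at most $\nu$ indices } t'\le t .
\end{equation}
Denote by $\widehat S$ the spline with control points $\widehat P_j=P_j^{(t_j)}$.

\begin{theorem}
\label{theo_select}
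In the setting of Theorem \ref{maintheo}, assume \eqref{model}, $\bar t\ge3\nu$ and $\sigma_0\ge2\cdot8^\nu\eta$. If $O$ is safe for $j$, then
$$
|\widehat P_j-P_j^*|\le C'\max\{\eta,\sigma_{\bar t}\},\qquad C'=12\cdot8^\nu C .
$$
\end{theorem}
\begin{proof}
Let $t^*$ be the largest $t\le\bar t$ with $\sigma_t\ge2\eta$. Then $t^*\ge3\nu$ and $\sigma_{t^*}\le\max\{4\eta,\sigma_{\bar t}\}$. By Lemma \ref{lem_amb} and Theorem \ref{maintheo}(a), all but at most $\nu$ indices $t\le t^*$ satisfy $|P_j^{(t)}-P_j^*|\le C\sigma_t$. Call these indices regular, and choose a regular $t^\circ\in[t^*-\nu,t^*]$. It passes the test \eqref{test}, so $t_j\ge t^\circ$. Among the $2\nu+1$ indices in $[t^\circ-2\nu,t^\circ]$, some regular $t'$ satisfies the inequality in \eqref{test} with $t=t_j$. Hence $|\widehat P_j-P_j^*|\le3C\sigma_{t'}\le3\cdot8^\nu C\sigma_{t^*}$.
\end{proof}

\subsection{Optimality and the sampling threshold}
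The following two-point argument is standard. It applies to every function of the data, even in the absence of noise.

\begin{theorem}
\label{theo_lower}
Consider gridded data with $\eta=0$, any estimator $\widetilde P_j$ of $P_j^*$, and any $M>0$.
\begin{itemize}
\item[(a)] There are a spline $S^*$ and data with at most $\lceil m_j/2\rceil$ outliers for which $|\widetilde P_j-P_j^*|\ge M$.
\item[(b)] If the sites are corrupted independently with probability $p\in(0,1/2)$, there are a spline $S^*$ and a choice of corrupted values for which $|\widetilde P_j-P_j^*|\ge M$ with probability at least
$$
\pi_j=\frac{\sqrt p}{2(m_j+1)}\,e^{-I_pm_j}.
$$
\end{itemize}
\end{theorem}
\begin{proof}
Let $S_0=0$ and $S_1=2MB_je$, where $e\in\RR^s$ is a unit vector. When one of them is the true spline, let the corrupted sites carry the values of the other. Let $V$ be the set of the $m_j$ sites in the cells $T$ with $j\sim T$. For $U\subset V$, the same data arise from $S_0$ with $O\cap V=U$ and from $S_1$ with $O\cap V=V\setminus U$. In at least one of the two cases the error is at least $M$. Taking $\#U=\lceil m_j/2\rceil$ proves (a). Summing over all $U$ of this size, the two error probabilities add up to at least
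$$
\binom{m_j}{\lceil m_j/2\rceil}p^{\lceil m_j/2\rceil}(1-p)^{\lfloor m_j/2\rfloor}\ge\frac{2^{m_j}}{m_j+1}\sqrt p\,\big(p(1-p)\big)^{m_j/2}=2\pi_j .
$$
This proves (b).
\end{proof}

\begin{corollary}
\label{cor_threshold}
Consider gridded data with $N_1=N_2=N\to\infty$, each site being corrupted independently with a fixed probability $p\in(0,1/2)$. Fix $\varepsilon\in(0,1)$ and put
$$
K^*=\frac{2\log N}{(d+1)^2I_p}\quad\mbox{for doubly periodic splines},\qquad K^*=\frac{\log N}{(d+1)I_p}\quad\mbox{on the square}.
$$
\begin{itemize}
\item[(a)] If $K\ge(1+\varepsilon)K^*$, the constants in the definition of $\widehat S$ can be chosen, depending only on $d$, $\varepsilon$ and $p$, so that with probability tending to one
$$
\max_\Omega|\widehat S-S^*|\le C'\max\{\eta,\sigma_{\bar t}\}.
$$
This holds simultaneously for all $S^*$ and all data within $\eta$ of $S^*$ outside $O$, provided $\bar t\ge3\nu$ and $\sigma_0\ge2\cdot8^\nu\eta$.
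\item[(b)] If $K\le(1-\varepsilon)K^*$, then for every estimator and every $M>0$ there are splines $S^*$ and corrupted values, with $\eta=0$, for which the uniform error is at least $M$ with probability tending to one.
\end{itemize}
\end{corollary}
\begin{proof}
For (a), apply Theorem \ref{maintheo} with $\varepsilon'$ such that $(1-\varepsilon')(1+\varepsilon)>1$. By Theorem \ref{theo_select} and the partition of unity, it suffices to show that $\sum_je^{-(1-\varepsilon')I_pm_j}\to0$. In the periodic case there are $N^2$ terms, all with $m_j=(d+1)^2K$, and the claim follows. On the square, the labels fall into three groups:
\begin{itemize}
\item[-] $O(1)$ labels near the corners, with $m_j\ge K\to\infty$;
\item[-] $O(N)$ labels near the sides, with $m_j\ge(d+1)K$;
\item[-] at most $N^2$ interior labels, with $m_j=(d+1)^2K\ge2(d+1)K$.
\end{itemize}
The contribution of each group tends to zero.

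For (b), choose a set $J$ of labels whose B-splines have no cell in common. In the periodic case we can take $\#J$ of order $N^2$. On the square we take $\#J$ of order $N$, with labels along one side and $m_j=(d+1)K$. Let $P_j^*$, $j\in J$, equal $0$ or $2M'e$ according to independent fair bits, and let the other control points vanish. Corrupt each support as in Theorem \ref{theo_lower}. For $M'$ large enough, a uniform error below $M$ determines all the bits. The bits and the data on different supports are independent, and the proof of Theorem \ref{theo_lower} shows that each bit is guessed wrongly with probability at least $\pi_j$. Thus all are guessed correctly with probability at most $\prod_{j\in J}(1-\pi_j)$. This tends to zero, since $\sum_{j\in J}\pi_j$ is at least of order $N^\varepsilon/\log N$. Averaging over the bits yields a fixed $S^*$ for each $N$.
\end{proof}

\section{Implementation aspects}
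\label{sec_impl}

\subsection{Attaining the optimal bounds in linear time}
Fits through minimal subsets of the data are a classical device for minimizing bounded losses \cite{RoLe87}. Their number is exponential in the number of unknowns, but $(L,\delta)$-optimality involves only boundedly many unknowns at a time.

\begin{theorem}
\label{theo_alg}
Fix $d$, $s$, $L$ and $\delta$, and put $n_0=(2L+1)^2$. For gridded data, control points that are $(L,\delta)$-optimal at a given scale can be computed with $O(mK^{n_0})$ arithmetic operations, comparisons and evaluations of the exponential, whatever the values of the data.
\end{theorem}
\begin{proof}
Put $\tau=\delta/(4n_W)$ and choose $R$ with $e^{-R^2/2}\le\tau$. Fix a finite set $\mathcal N\subset\RR^s$ that approximates each point of the ball of radius $R$ to within $\tau/n_0$. Given a box, associate with each site of its window the row $(B_l(x_i))_l$, where $l$ runs over the box. A \emph{candidate} is obtained by choosing at most $n_0$ sites with linearly independent rows, prescribing for each a residual in $\sigma\mathcal N$, and solving for the control points in the box. Any one solution will do. There are $O(K^{n_0})$ candidates, each evaluated in $O(K)$ operations.

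Let $P'$ be an arbitrary modification of $P$ in the box, and let $U$ be the set of sites in the window where its residual is at most $R\sigma$. Among the rows of $U$, choose a basis of their span having maximal volume. By Cramer's rule, every row of $U$ is a combination of the basis rows with coefficients in $[-1,1]$. Round the residuals of $P'$ at the basis sites to $\sigma\mathcal N$. The residuals of the resulting candidate $P''$ are within $\tau\sigma$ of those of $P'$ on $U$. At the other sites of the window, the loss of $P'$ is already at least $1-\tau$. Therefore
$$
\Phi_\sigma(P'')\le\Phi_\sigma(P')+\tau n_WK=\Phi_\sigma(P')+\delta K/4 .
$$

Start from any $P$, with all boxes in a queue. Examine one box at a time, and accept its best candidate if it decreases $\Phi_\sigma$ by more than $\delta K/2$. After each acceptance, return to the queue the $O(1)$ boxes whose windows share a cell with the current one. Since $0\le\Phi_\sigma\le m$, there are at most $2m/(\delta K)$ acceptances, and hence $O(m/K)$ examinations. When the queue is empty, no modification in a box gains more than $3\delta K/4$.
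\end{proof}

For fixed $K$, the cost per scale is linear in $m$. For $K$ of the order of the threshold in Corollary \ref{cor_threshold}, it is $m(\log m)^{O(1)}$. The exponent $n_0$ is large, so this procedure is of theoretical interest only.

\subsection{A safeguarded continuation}
The method used in \cite{AmBrIa26} starts from OLS and alternates weight updates with least-squares steps while the prescribed error is lowered. If the fit is wrong on a whole cell, it may still pass through a few data there. These keep their full weight and can transmit the error to the next cell. Algorithm \ref{Alg1} prevents this by discarding each cell whose weighted data no longer determine a polynomial stably. It halves the scale at every step and performs one least-squares solve per scale.

\begin{algorithm}
\begin{algorithmic}[1]
\State $P^{(0)}\gets$ OLS solution; choose $\sigma_0>0$ with $\sigma_0\ge\max_i|r_i|$
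\For{$t=0,1,2,\dots$}
\State $\omega_i\gets\exp\big(-|S^{(t)}(x_i)-Q_i|^2/(2\sigma_t^2)\big)$, $i=1,\dots,m$
\State call $T$ \emph{active} if $\frac1K\sum_{i\in T}\omega_i\bb_i\bb_i^\top\succeq\frac\gamma4\Id$; set $\omega_i\gets0$ in all other cells
\State $P^{(t+1)}\gets$ minimizer of $\sum_i\omega_i|S(x_i)-Q_i|^2$, with $P_l$ unchanged if $l\sim T$ for no active $T$
\State $\sigma_{t+1}\gets\sigma_t/2$
\EndFor
\end{algorithmic}
\caption{Safeguarded maximum entropy continuation}
\label{Alg1}
\end{algorithm}

The next result is the classical decay estimate for least squares, with every data error clipped at the current scale. The data need not be gridded.

\begin{theorem}
\label{theo_cont}
Assume \eqref{design}. There are $c,C_1>0$ and $q\in(0,1)$, depending only on $d$ and $\gamma$, with the following property. For any data, any spline $S^*$ and any cell $T_0$, put
$$
\zeta(\sigma)=\sum_Tq^{\dist(T,T_0)}\,\frac1K\sum_{i\in T}\min\{|Q_i-S^*(x_i)|,\sigma\}.
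$$
If $\zeta(\sigma_t)\le c\,\sigma_t$, then Algorithm \ref{Alg1} satisfies $|S^{(t+1)}-S^*|\le C_1\zeta(\sigma_t)$ on $T_0$.
\end{theorem}
\begin{proof}
We write $X\lesssim Y$ if $X$ is at most $Y$ times a constant depending on $d$ and $\gamma$. At step $t$, put
$$
e=\frac{P^{(t)}-P^*}{\sigma_t},\qquad e'=\frac{P^{(t+1)}-P^*}{\sigma_t},\qquad g_i=\frac{S^{(t)}(x_i)-S^*(x_i)}{\sigma_t},\qquad o_i=\frac{Q_i-S^*(x_i)}{\sigma_t},
$$
and $z_T=\frac1K\sum_{i\in T}\min\{|o_i|,1\}$.

Let $J$ be the set of labels $l$ with $l\sim T$ for some active $T$. The normal matrix $A_{ll'}=\frac1K\sum_i\omega_iB_l(x_i)B_{l'}(x_i)$, $l,l'\in J$, has spectrum in $[\gamma/4,(d+1)^2]$, and its entries vanish for $\dist(l,l')>d$. Expanding $A^{-1}$ in powers of $\Id-A/(d+1)^2$ gives, as in \cite{DeMoSm84},
\begin{equation}
\label{decay}
|(A^{-1})_{ll'}|\le\frac4\gamma\,q^{\dist(l,l')},\qquad q=\Big(1-\frac{\gamma}{4(d+1)^2}\Big)^{1/d}.
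\end{equation}
The same bound holds for every principal submatrix of $A$. The normal equations read
$$
(A(e'-e))_l=\frac1K\sum_i\omega_iB_l(x_i)(o_i-g_i),
$$
and $\omega_i|o_i-g_i|\le1$. Hence $|e_l'-e_l|\lesssim1$ for all $l$.

Call a cell \emph{good} if $z_T\le\gamma/8$. Let $T$ be active and good, and put $E_T=\sum_{l\sim T}|e_l|^2$. If $|o_i|\le1$, then $\omega_i|g_i|^2\le2\omega_i|g_i-o_i|^2+2\le4$. There are at most $z_TK$ other sites in $T$, and at each of them $|g_i|^2\le E_T$. Thus
$$
\frac\gamma4E_T\le\frac1K\sum_{i\in T}\omega_i|g_i|^2\le4+\frac\gamma8E_T ,
$$
so that $E_T\le32/\gamma$. Using also $\omega_i|o_i|\le1+|g_i|$, we conclude that, on active good cells,
\begin{equation}
\label{good}
|e_l'|\lesssim1\quad(l\sim T),\qquad\omega_i|o_i|\lesssim\min\{|o_i|,1\}\quad(i\in T).
\end{equation}

Let $J'\subset J$ consist of the labels $l$ for which all active cells $T$ with $l\sim T$ are good. For $l\in J'$, write the normal equation as
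$$
\sum_{l'\in J'}A_{ll'}e'_{l'}=\frac1K\sum_i\omega_iB_l(x_i)o_i-\sum_{l'\in J\setminus J'}A_{ll'}e'_{l'} .
$$
If $l'\in J\setminus J'$ and $A_{ll'}\ne0$, then $l$ and $l'$ share an active cell, which is good, so $|e'_{l'}|\lesssim1$. Moreover, $l'\sim T'$ for some cell with $z_{T'}>\gamma/8$, and $\dist(T',l)\le2d$. By \eqref{good}, the right side is therefore $\lesssim\sum_{\dist(T,l)\le2d}z_T$. Applying \eqref{decay} to the submatrix indexed by $J'$, we get
$$
|e_l'|\lesssim\sum_Tq^{\dist(T,l)}z_T,\qquad l\in J'.
$$
If $c\le\gamma q^d/8$, the hypothesis makes all cells within distance $d$ of $T_0$ good. The conclusion then follows, with $C_1$ independent of $c$, provided that $T_0$ is active.

We decrease $c$ so that $4C_1c\le1$, and prove by induction on $t$ that the hypothesis makes $T_0$ active. For $t=0$, all weights are at least $e^{-1/2}$ and every cell is active. For $t>0$, the hypothesis also holds at step $t-1$, because $\zeta(\sigma)/\sigma$ is nonincreasing. Hence $|g_i|\le2C_1c\le1/2$ on $T_0$. The sites of $T_0$ with $|o_i|\le1/2$ then have weight at least $e^{-1/2}$, and there are at most $2cK$ others. The matrix tested in line 4 is thus at least $e^{-1/2}(\gamma-2c)\Id\succeq\frac\gamma4\Id$.
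\end{proof}

In particular, suppose that the cells within a sufficiently large fixed distance of $T_0$ contain a sufficiently small fraction of outliers, and that their other data are within $\eta$ of $S^*$. Then the error on $T_0$ is $O(\sigma_t)$ until $\sigma_t$ reaches a fixed multiple of $\eta$, regardless of all other data. Every linear system in Algorithm \ref{Alg1} is sparse and has condition number at most $4(d+1)^2/\gamma$. We do not claim the optimal constants of Theorem \ref{maintheo} for this algorithm.

\section{Illustrative examples}
\label{sec_example}

\subsection{Bicubic splines with one datum in four corrupted}
For $d=3$ and $p=1/4$ we have $e^{-16I_p}=(3/4)^8\approx0.1$. For the spline $\widehat S$, an interior control point thus fails with probability about $10^{-K}$, to leading exponential order as $K\to\infty$ and $\varepsilon\to0$. By the argument of Theorem \ref{theo_lower}, a method that fits each cell from its own data cannot do better than $(3/4)^{K/2}$, to the same order. In the doubly periodic case, it needs asymptotically at least sixteen times as many data for uniform recovery.

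\subsection{A continuation branch that is not local}
We now show that solving \eqref{stat} along the branch through OLS is not enough for locality. Take $d=s=1$ and $\Omega=[0,N]\times[0,1]$. On each of the lines $v=0$ and $v=1$, place
\begin{itemize}
\item[-] one site at each of the knots $u=1,\dots,N$, with value $0$;
\item[-] twenty coincident sites at each of the midpoints $u=\frac12,\dots,N-\frac12$, with value $0$;
\item[-] twenty coincident sites at $u=0$, with value $M>0$.
\end{itemize}
Condition \eqref{design} holds with constants independent of $N$. The true spline is $S^*=0$, and there are forty outliers.

\begin{proposition}
\label{prop_branch}
For these data, the branch of solutions of \eqref{stat} issuing from the OLS spline is an analytic curve along which $\sigma$ goes from $\infty$ to $0$, and
$$
|S(l,v)-(-1)^lM|\le(2l+1)\sigma,\qquad l=0,\dots,N,\quad v\in[0,1].
$$
\end{proposition}
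\begin{proof}
The two lines give identical and independent problems. Put $y_l=(-1)^lS(l,v)/\sigma$ and $F_l=\sum_{l'\ge l}\psi(y_{l'})$. Summing the equations \eqref{stat} with alternating signs from the right end, we see that they are equivalent to
\begin{equation}
\label{shoot}
10\,\psi\Big(\frac{y_{l-1}-y_l}2\Big)=F_l\quad(l=1,\dots,N),\qquad20\,\psi\Big(\frac M\sigma-y_0\Big)=F_1 .
\end{equation}
On $(0,\infty)$, the function $\psi$ is unimodal, has integral $1$, and attains its maximum $e^{-1/2}$ at $1$. Starting from any $y_N>0$, we solve \eqref{shoot} backwards, using the analytic inverse of $\psi$ on $(0,1)$. This is possible as long as $F_l<10e^{-1/2}$, which we now verify.

Let $l^*$ be the largest index with $F_{l^*}>\sqrt5$, if there is one. Then $F_{l^*}\le\sqrt5+e^{-1/2}$. Since $\psi(y)\le y$, the subsequent steps satisfy $y_{l-1}-y_l\ge F_l/5>1/\sqrt5$ for $l\le l^*$. An interval of length $\ell$ contains at most $1+\sqrt5\,\ell$ points with this separation. Integrating over the superlevel sets of $\psi$, we find that these points add at most $e^{-1/2}+\sqrt5$ to the sum. Hence, at every stage,
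$$
F_l\le2\sqrt5+2e^{-1/2}<5.7<10e^{-1/2}.
$$

The recursion therefore defines $y_{N-1},\dots,y_0$ and $\sigma$ as analytic functions of $y_N>0$, with $0<y_{l-1}-y_l<2$ and $0<M/\sigma-y_0<1$. The stated bound follows. As $y_N\to\infty$, we have $\sigma\to0$. As $y_N\to0$, we have $\sigma\to\infty$ while $|S|\le M$, so the weights become uniform and $S$ tends to the OLS spline. By the implicit function theorem at $\mu=0$, this is the only branch through that spline.
\end{proof}

Along the branch, the weighted mean squared error tends to zero, and the fit tends to a zigzag of amplitude $M$ over the entire domain. This is worse than OLS, whose error decays geometrically in $l$.

By contrast, every MEWLS spline satisfies $|P_j|\le2\sigma$ beyond a fixed distance from the side $u=0$. This follows from \eqref{cacc} and \eqref{coerc} with $\delta=\gamma/10$, because the window of such a label contains only exact data. By Theorem \ref{theo_cont}, the iterates of Algorithm \ref{Alg1} also converge to zero beyond a fixed distance. Neither distance depends on $M$ or $N$.

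\section{Conclusions}
\label{sec_conclusions}
For gridded data with sufficiently many sites per cell, maximizing the entropy Lagrangian confines the effect of arbitrary outliers to a bounded distance, at all but boundedly many dyadic scales above the noise level. Combined with a selection of the scale, it attains to leading order the best possible local breakdown number, error exponent and sampling threshold. These properties belong to the maximizers and to the approximate maximizers of Theorem \ref{theo_alg}. They do not follow from stationarity alone, which does not even ensure locality for general designs.

Several questions remain open. Our constants $L$, $k_0$ and $C'$ are far too large to describe the sample sizes met in practice, and a sharper quantitative theory would be useful. The counterexample in Proposition \ref{prop_branch} relies on repeated sites, and we do not know whether plain continuation is local on gridded data. It would also be of interest to find the optimal exponent for randomly scattered sites, and an iteration as cheap as Algorithm \ref{Alg1} that attains the constants of Theorem \ref{maintheo}.

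\end{document}
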